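\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf
Maximum Hands-off Control of Parabolic Systems with Finitely Many Inputs:
A Spectral Characterization of $L^0$--$L^1$ Equivalence
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite-dimensional linear systems, maximum hands-off (or $L^0$-optimal) controls exist, are bang-off-bang, and attain the $L^1$-optimal value, even without normality.
This article determines when the same is true for an analytic semigroup on a Banach space, with finitely many inputs of magnitude at most one and an exact terminal constraint.
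It is true for all reachable states if and only if the input vectors lie in the closed span of generalized eigenvectors whose eigenvalues, repeated according to Jordan length, satisfy $\sum_n(1+|\lambda_n|)^{-1}<\infty$.
The same condition is equivalent to the convexity of the value function and to LaSalle's bang-bang principle.
No normality, controllability, spectral gap, or self-adjointness is assumed.
The main tool is a Remez-type inequality for exponential sums with complex exponents in a sector.
We also show that, without analyticity, the condition is neither sufficient nor necessary.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
An actuator at rest consumes no fuel and needs no commands.
{\em Maximum hands-off control}~\cite{NQN} makes the resting time as long as possible.
Among all bounded controls that perform a given state transfer, it selects one whose support has the least measure, that is, the least $L^0$ norm.

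Since this cost is neither convex nor continuous, it is usually replaced by the $L^1$ norm.
The replacement is exact under a normality assumption, which excludes singular controls~\cite{NQN}.
For finite-dimensional linear systems, Ikeda and Nagahara~\cite{IN15} removed the assumption.
They proved that maximum hands-off controls exist for every feasible transfer, that they are the $L^1$-optimal controls with values in $\{0,\pm1\}$, and that the two problems share one convex value function.

It is natural to ask for the same theory for heating and diffusion processes.
However, the proof in~\cite{IN15} depends on Lyapunov's convexity theorem and on the minimum principle, and both can fail in infinite dimensions.
The recent work~\cite{IN25} treats infinite-dimensional systems with a terminal penalty in place of the terminal constraint, under a sufficient condition that again excludes singular controls.

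There is also a literature on the related bang-bang property.
An abstract criterion for Lyapunov's theorem is given in~\cite{KR,Kno}, but it has to be checked on every measurable set of times.
For the one-dimensional heat equation, control from such sets was obtained in~\cite{MS} from an inequality of Borwein and Erd\'elyi~\cite{BE} for real exponents.
More general parabolic systems are treated in~\cite{PW,WZ}, where they are null controllable in arbitrarily short time with an estimate of the cost.
That property can fail even for a rod heated at one point~\cite{Dol}.

In the present article, we give a necessary and sufficient condition for all analytic semigroups with finitely many inputs constrained by $|u_i|\le1$.
We call it the {\em M\"untz condition} (Definition~\ref{def:muntz}).
It asks that the inputs act only on modes whose eigenvalues satisfy $\sum_n(1+|\lambda_n|)^{-1}<\infty$.
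If it holds, then the conclusions of~\cite{IN15} quoted above hold for every reachable terminal state, and so does LaSalle's bang-bang principle~\cite{LaS}.
If it fails, then for every horizon there is a reachable state with a strict gap between the $L^0$ and $L^1$ values, and no control with values in $\{0,\pm1\}$ reaches that state.
We also characterize the systems in this class whose $L^1$-optimal controls are all bang-off-bang.

For sufficiency, we extend the inequality of~\cite{BE} to complex exponents in a sector, with arbitrary multiplicities and clustering.
The comparison arguments for Chebyshev systems used there are not available in this setting.
For necessity, we recover the spectral structure from pairs of controls that reach the same state.

The article is arranged as follows.
Section~\ref{sec:math} collects notation and standard facts.
Section~\ref{sec:problem} proves sufficiency and necessity, and then treats normality.
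Section~\ref{sec:value} studies the value function and states the full equivalence (Theorem~\ref{thm:main}).
Section~\ref{sec:beyond} examines the role of analyticity.
Section~\ref{sec:example} applies the results to heat and plate equations, and Section~\ref{sec:conclusion} concludes.

\section{MATHEMATICAL PRELIMINARIES}
\label{sec:math}
The Lebesgue measure of $E\subset\mathbb{R}$ is denoted by $|E|$.
Functions are extended by zero outside their domains.
For $u:[0,T]\to\mathbb{R}^m$ and $0<p\le1$, put
\[
 \|u\|_0\triangleq\sum_{i=1}^m|\{t:u_i(t)\ne0\}|,\quad
 \|u\|_p^p\triangleq\sum_{i=1}^m\int_0^T|u_i|^p\,dt.
\]
A measurable $u$ is {\em admissible} if its values lie in $[-1,1]^m$, {\em bang-off-bang} if they lie in $\{0,\pm1\}^m$, and {\em bang-bang} if they lie in $\{\pm1\}^m$, almost everywhere.
For admissible $u$ and $0<p<1$,
\begin{equation}
 \|u\|_1\le\|u\|_p^p\le\|u\|_0,
 \label{eq:norms}
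\end{equation}
and each inequality is an equality exactly when $u$ is bang-off-bang.

Let $A$ generate a strongly continuous semigroup $e^{tA}$ on a real Banach space $X$.
Spectral notions refer to the complexification.
Write
\[
 \Sigma_\varphi\triangleq\{\mu\in\mathbb{C}\setminus\{0\}:|\arg(-\mu)|<\varphi\}.
\]
The semigroup is {\em analytic} if there are $\omega\in\mathbb{R}$ and $\varphi\in(0,\pi/2)$ such that $\tilde A\triangleq A-\omega$ has its spectrum in $\Sigma_\varphi$ and
\begin{equation}
 \|(\mu-\tilde A)^{-1}\|\le C/(1+|\mu|),\quad \mu\notin\Sigma_\varphi.
 \label{eq:resolvent}
\end{equation}
In that case $z\mapsto e^{z\tilde A}$ is holomorphic near the positive real axis~\cite{EN}.

We use three classical facts from complex analysis~\cite{Lev}.
\begin{itemize}
\item[(F1)] An entire quotient of two entire functions of exponential type is of exponential type. If it has no zeros, it has the form $\beta e^{\tau\lambda}$.
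\item[(F2)] Let $f$ be holomorphic in a sector of opening less than $\pi$, continuous up to the boundary, and $O(e^{C|\mu|})$. If $|f|\le M$ on the boundary, then $|f|\le M$ inside.
\item[(F3)] The zeros $\mu_n$ of a nonzero bounded holomorphic function in $\re\mu<0$ satisfy $\sum_n|\re\mu_n|/(1+|\mu_n|^2)<\infty$.
\end{itemize}

Finally, let $(\mu_n)$ be a finite or infinite sequence with $\sum_n1/|\mu_n|<\infty$, and put
\begin{equation}
 F(\mu)\triangleq\prod_n(1-\mu/\mu_n)=\sum_jd_j\mu^j.
 \label{eq:F}
\end{equation}
The $|d_j|$ are bounded by the coefficients $d_j^*$ of $F^*(r)\triangleq\prod_n(1+r/|\mu_n|)$.
Since $\log F^*(r)=o(r)$, for every $\ell>0$ we have
\begin{equation}
 \sum_jd_j^*\,j!\,\ell^{-j}=\int_0^\infty e^{-x}F^*(x/\ell)\,dx<\infty.
 \label{eq:coeff}
\end{equation}
Let $D=d/dz$.
By Cauchy's estimates, $F(D)=\sum_jd_jD^j$ acts on scalar or vector holomorphic functions, and it is continuous for locally uniform convergence.
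If $F_N$ is the product over $n>N$, then $F_N(D)w\to w$ by dominated convergence in \eqref{eq:coeff}.

\section{MAXIMUM HANDS-OFF CONTROL PROBLEM}
\label{sec:problem}
Fix $T>0$ and $b_1,\dots,b_m\in X$, and consider the system
\begin{equation}
 \dot x(t)=Ax(t)+\sum_{i=1}^mb_iu_i(t),\quad 0\le t\le T.
 \label{eq:S}
\end{equation}
Boundary and point actuators are included by taking an extrapolation space as $X$~\cite{EN}.
This changes neither analyticity nor the generalized eigenvectors.

Time reversal preserves all the costs above, so we write controls as functions of the remaining time $s=T-t$.
Then $u$ steers $x_0$ to $x_f$ if and only if
\[
 \Phi u\triangleq\sum_{i=1}^m\int_0^Te^{sA}b_iu_i(s)\,ds=\xi,
\]
where $\xi=x_f-e^{TA}x_0$.
Let $\mathcal{U}(\xi)$ be the set of admissible $u$ with $\Phi u=\xi$.
Its members are called {\em feasible}.
The {\em reachable set} is $\mathcal{R}\triangleq\{\xi:\mathcal{U}(\xi)\ne\emptyset\}$.

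\begin{problem}[maximum hands-off control problem]
Given $\xi\in\mathcal{R}$, minimize $\|u\|_0$ over $\mathcal{U}(\xi)$.
\end{problem}

The $L^p$-optimal control problem is obtained by using $\|u\|_p^p$ instead.
We denote the solution sets by $\mathcal{U}_0^*(\xi)$ and $\mathcal{U}_p^*(\xi)$, and put
\[
 V(\xi)\triangleq\inf_{u\in\mathcal{U}(\xi)}\|u\|_0,\quad
 V_1(\xi)\triangleq\min_{u\in\mathcal{U}(\xi)}\|u\|_1.
\]
The set $\mathcal{U}(\xi)$ is convex and weak$^*$ compact in $L^\infty$, and $\|\cdot\|_1$ is convex and weak$^*$ lower semicontinuous.
Hence $\mathcal{U}_1^*(\xi)$ is nonempty, convex, and weak$^*$ compact.
Also, $V_1$ is convex and $V_1\le V$.

\begin{definition}[M\"untz condition]
\label{def:muntz}
The system \eqref{eq:S} satisfies the M\"untz condition if there is a finite or infinite sequence $(\lambda_n)$ of eigenvalues of $A$, with repetitions allowed, such that
\[
 \sum_n\frac1{1+|\lambda_n|}<\infty
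\]
and $b_1,\dots,b_m$ belong to the closure of
\[
 \bigcup_N\ker\,(A-\lambda_1)\cdots(A-\lambda_N).
\]
\end{definition}

The condition does not involve $T$, and it always holds in finite dimensions.
For self-adjoint $A$ with discrete spectrum, it is the convergence of the above sum over the distinct eigenvalues excited by the inputs.

\subsection{Existence and the Bang-off-bang Property}
We start from a property that replaces finite dimensionality.

\begin{definition}
The system has the {\em cancellation property} if, for every $i$ and every $E\subset[0,T]$ with $|E|>0$, there is a nonzero real $k\in L^\infty(E)$ such that
\[
 \int_Ee^{sA}b_i\,k(s)\,ds=0,\quad \int_Ek(s)\,ds=0.
\]
\end{definition}

The next lemma is the classical extreme point argument~\cite{Lin,KR,Kno}.
It does not need analyticity.

\begin{lemma}
\label{lem:extreme}
Assume the cancellation property.
Then, for every $\xi\in\mathcal{R}$ and $0<p<1$,
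\begin{equation}
\begin{aligned}
 \mathcal{U}_0^*(\xi)&=\mathcal{U}_p^*(\xi)\\
 &=\{u\in\mathcal{U}_1^*(\xi):u\text{ is bang-off-bang}\}\ne\emptyset.
\end{aligned}
\label{eq:HP}
\end{equation}
Moreover, $V(\xi)=V_1(\xi)$, and $\mathcal{U}(\xi)$ contains a bang-bang control.
\end{lemma}
\begin{proof}
By the Krein--Milman theorem, $\mathcal{U}_1^*(\xi)$ has an extreme point $u$.
Suppose that $u$ is not bang-off-bang.
Then some $u_i$ has constant sign and satisfies $\varepsilon\le|u_i|\le1-\varepsilon$ on a set $E$ of positive measure, for some $\varepsilon>0$.
Take $k$ from the cancellation property, scaled so that $|k|\le\varepsilon$.
Replacing $u_i$ by $u_i\pm k$ preserves feasibility and the $L^1$ norm, which contradicts extremality.

Thus $\|u\|_0=\|u\|_p^p=V_1(\xi)$.
Now \eqref{eq:norms} and its equality cases give \eqref{eq:HP} and $V(\xi)=V_1(\xi)$.
The same perturbation shows that every extreme point of $\mathcal{U}(\xi)$ is bang-bang.
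\end{proof}

The difficulty lies in verifying the cancellation property.
The following inequality is our main tool.

\begin{proposition}
\label{pro:remez}
Let $\varphi<\pi/2$, and let $(\mu_n)$ be a sequence in $\Sigma_\varphi$ with $\sum_n1/|\mu_n|<\infty$.
Let $\mathcal{P}$ be the space of functions $w$ that solve $(D-\mu_1)\cdots(D-\mu_N)w=0$ for some $N$.
There is a closed sector $S=\{z:|\arg z|\le\beta\}$, $\beta>0$, with the following property.
For all $0<\eta\le T$ there is a constant $C$ such that
\begin{equation}
 \sup_{z\in\tau+S}|w(z)|\le C\int_E|w(s)|\,ds
 \label{eq:remez}
\end{equation}
whenever $w\in\mathcal{P}$, $\tau\le T$, $E\subset[0,\tau]$, and $|E|\ge\eta$.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{theorem}
\label{thm:sufficient}
Suppose that the semigroup is analytic and that the M\"untz condition holds.
Then the system has the cancellation property, and hence all conclusions of Lemma~\ref{lem:extreme} hold.
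\end{theorem}
\begin{proof}
The numbers $\mu_n=\lambda_n-\omega$ lie in $\Sigma_\varphi$ and are bounded away from zero, so Proposition~\ref{pro:remez} applies to them.
Fix $i$, and let $\mathcal{W}_i$ be the space of real functions
\[
 w(s)=\langle q,e^{sA}b_i\rangle,\quad q\in X^*.
\]
If $x\in\ker(A-\lambda_1)\cdots(A-\lambda_N)$, then $\langle q,e^{s\tilde A}x\rangle$ belongs to $\mathcal{P}$.
Hence, for $w\in\mathcal{W}_i$, the function $e^{-\omega s}w(s)$ is a uniform limit on $[0,T]$ of members of $\mathcal{P}$.

Let $|E|>0$.
Choose $\tau$ so that $E_1=E\cap[0,\tau]$ and $E_2=E\cap(\tau,T]$ both have positive measure.
Passing to the limit in \eqref{eq:remez}, we obtain
\[
 \sup_{[\tau,T]}|w|\le C'\int_{E_1}|w|\,ds,\quad w\in\mathcal{W}_i.
\]
For any $h\in L^\infty(E_2)$, the functional $w\mapsto\int hw\,ds$ is therefore bounded for the norm of $L^1(E_1)$.
By the Hahn--Banach theorem, it is represented by some $g\in L^\infty(E_1)$.
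Then $k=h-g$ satisfies $\int e^{sA}b_ik(s)\,ds=0$.
Since $h$ is arbitrary, the solutions $k\in L^\infty(E)$ of this equation form an infinite-dimensional space.
That space contains a nonzero element with $\int k\,ds=0$.
\end{proof}

\subsection{Necessity of the M\"untz Condition}
Define
\begin{align*}
 \mathcal{N}&\triangleq\{k\in L^\infty([0,T];\mathbb{R}^m):\Phi k=0\},\\
 \hat k(\lambda)&\triangleq\int e^{s\lambda}k(s)\,ds.
\end{align*}
The difference of two controls in $\mathcal{U}(\xi)$ lies in $\mathcal{N}$.
We first show that a sufficiently large $\mathcal{N}$ forces the M\"untz condition.
The argument is related to spectral synthesis for mean-periodic functions~\cite{Sch}.

\begin{lemma}
\label{lem:det}
Suppose that the semigroup is analytic, and that $k^1,\dots,k^m\in\mathcal{N}$ satisfy
\[
 \Delta\triangleq\det[\hat k^1,\dots,\hat k^m]\not\equiv0.
\]
Then the M\"untz condition holds with a sequence that consists of zeros of $\Delta$.
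\end{lemma}
\begin{proof}
Let $g$ be the determinant of $[k^1,\dots,k^m]$ with convolution as the product.
It is integrable, supported in $[0,mT]$, and $\hat g=\Delta$.
The map $h\mapsto\int h(s)e^{sA}ds$ takes convolutions to products of commuting operators.
Cramer's rule, applied to $\Phi k^j=0$, thus gives
\begin{equation}
 \int g(s)e^{sA}b_i\,ds=0,\quad i=1,\dots,m.
 \label{eq:relation}
\end{equation}

The function $G(\mu)=\Delta(\mu+\omega)$ is entire, of exponential type, and bounded for $\re\mu\le0$.
Let $(\mu_n)$ list, with multiplicity, its zeros in the spectrum of $\tilde A$.
They lie in $\Sigma_\varphi$ and away from zero, so (F3) gives $\sum_n1/|\mu_n|<\infty$.
Define $F$ by \eqref{eq:F}.

Fix $i$ and $t>0$, and put $x=e^{t\tilde A}b_i$.
By analyticity, $\|\tilde A^jx\|\le Cj!\,\ell^{-j}$ for some $\ell>0$.
Hence $y=\sum_jd_j\tilde A^jx$ converges by \eqref{eq:coeff}.
We claim that $y=0$.

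For $\mu$ in the resolvent set of $\tilde A$, \eqref{eq:relation} gives
\begin{align*}
 &G(\mu)(\mu-\tilde A)^{-1}x\\
 &\quad=\int g(s)e^{\omega s}(e^{s\mu}-e^{s\tilde A})(\mu-\tilde A)^{-1}x\,ds\\
 &\quad=\int g(s)e^{\omega s}\int_0^se^{(s-\sigma)\mu}e^{\sigma\tilde A}x\,d\sigma\,ds.
\end{align*}
The last expression is entire and of exponential type.
The zeros of $G$ in the spectrum are cancelled by $F$, and its other zeros produce no poles.
By (F1), for every $q\in X^*$ the function $F(\mu)\langle q,(\mu-\tilde A)^{-1}x\rangle$ extends to an entire function of exponential type.
Next,
\[
 (\mu-\tilde A)^{-1}(F(\mu)x-y)=\sum_jd_j\sum_{l<j}\mu^{j-1-l}\tilde A^lx.
\]
Since $l!\le j!/(j-1-l)!$, the inner sum has norm at most $Cj!\,\ell^{1-j}e^{\ell|\mu|}$.
By \eqref{eq:coeff}, the right-hand side is also entire and of exponential type.

It follows that $\langle q,(\mu-\tilde A)^{-1}y\rangle$ extends to an entire function of exponential type.
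Outside $\Sigma_\varphi$ it is $O(1/(1+|\mu|))$ by \eqref{eq:resolvent}.
It is bounded by (F2), and so it vanishes by Liouville's theorem.
This proves $y=0$.

Let $x_N$ be the value of $F_N(D)e^{z\tilde A}b_i$ at $z=t$.
Then $x_N\to x$, and the closedness of $\tilde A$ gives
\[
 \prod_{n\le N}(1-\tilde A/\mu_n)\,x_N=y=0.
\]
Letting $t\to0$, we see that $b_i$ lies in the closure required in Definition~\ref{def:muntz}, with $\lambda_n=\mu_n+\omega$.
Any $\lambda_n$ that is not an eigenvalue can be deleted without changing the kernels.
\end{proof}

If $m=1$ and the M\"untz condition fails, Lemma~\ref{lem:det} shows that $\mathcal{N}=\{0\}$.
Each state then has only one feasible control.
With several inputs, one actuator may imitate another, and a further argument is needed.

\begin{theorem}
\label{thm:gap}
Suppose that the semigroup is analytic and that the M\"untz condition fails.
Then there are $\xi\in\mathcal{R}$ and $\delta>0$ such that
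\[
 \|v\|_0\ge\|v\|_1+\delta\quad\text{for all }v\in\mathcal{U}(\xi).
\]
In particular, $V(\xi)\ge V_1(\xi)+\delta$, and no feasible control for $\xi$ is bang-off-bang.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:det}, the vectors $\hat k$, $k\in\mathcal{N}$, have rank $r<m$ over the field of meromorphic functions.
Border a nonzero minor of order $r$ by one more coordinate and by an arbitrary $\hat k$, and expand the resulting zero determinant.
This gives
\begin{equation}
 \sum_{i=1}^mc_i(\lambda)\hat k_i(\lambda)=0,\quad k\in\mathcal{N},
 \label{eq:c}
\end{equation}
where the $c_i$ are entire, of exponential type, real on $\mathbb{R}$, independent of $k$, and not all zero.
(For $r=0$, take $c_1=1$ and the others zero.)
Let $I_0=\{i:c_i\not\equiv0\}$.

We fix some inputs at their bounds, one group at a time.
Call a nonempty $I\subset I_0$ {\em free} if there are $\{\pm1\}$-valued functions $\bar u_i$, $i\in I_0\setminus I$, with the following property.
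Whenever an admissible $u$ has these components, so does every $v\in\mathcal{U}(\Phi u)$.
For such $u$ and $v$, the difference $k=v-u$ satisfies
\begin{equation}
 \sum_{i\in I}c_i(\lambda)\hat k_i(\lambda)=0
 \label{eq:cI}
\end{equation}
by \eqref{eq:c}.
The set $I_0$ is free.
Let $I$ be a minimal free set.

We claim that the $c_i$, $i\in I$, have the same zeros with the same multiplicities.
Suppose that their orders differ at $\lambda_0$.
Let $\nu$ be the least order, and let $\gamma_i$ be the coefficient of $(\lambda-\lambda_0)^\nu$ in $c_i$.
Then $I'=\{i\in I:\gamma_i=0\}$ is a nonempty proper subset of $I$.
Multiply all $\gamma_i$ by one complex constant so that $\re\gamma_i\ne0$ for $i\in I\setminus I'$.
For these $i$, the function $\sigma_i(s)=\re(\gamma_ie^{s\lambda_0})$ is nonzero almost everywhere, and we put $\bar u_i=\operatorname{sgn}\sigma_i$.

Let $u$ have the components $\bar u_i$, $i\in I_0\setminus I'$, and let $v\in\mathcal{U}(\Phi u)$.
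Divide \eqref{eq:cI} by $(\lambda-\lambda_0)^\nu$, let $\lambda\to\lambda_0$, and take real parts.
We obtain
\[
 \sum_{i\in I\setminus I'}\int_0^T\sigma_i\,(v_i-\bar u_i)\,ds=0.
\]
Every integrand is nonpositive, so $v_i=\bar u_i$ for $i\in I\setminus I'$.
Thus $I'$ is free, contrary to minimality.

Fix $j\in I$.
By the claim and (F1), $c_i=\beta_ie^{\tau_i\lambda}c_j$ for $i\in I$, where $\beta_j=1$ and $\tau_j=0$.
The constants $\beta_i$ and $\tau_i$ are real, since the quotients are real on $\mathbb{R}$.
Choose $\theta\in(0,1)$ outside the finite set
\[
 Z=\Bigl\{\sum_{i\in I}\beta_i\epsilon_i:\epsilon_i\in\{0,\pm1\}\Bigr\}.
\]
Let $u_i=\bar u_i$ for $i\in I_0\setminus I$, let $u_j\equiv\theta$, and let the other components vanish.
Put $\xi=\Phi u$.
For $v\in\mathcal{U}(\xi)$, \eqref{eq:cI} and the uniqueness of Laplace transforms give
\[
 \sum_{i\in I}\beta_iv_i(s-\tau_i)=\theta\quad\text{for a.e. }s\in[0,T].
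\]
Consequently,
\begin{align*}
 \|v\|_0-\|v\|_1&\ge\sum_{i\in I}\int_0^T\dist(v_i,\{0,\pm1\})\,ds\\
 &\ge\frac{T\dist(\theta,Z)}{\max_i|\beta_i|}.
\end{align*}
The last number is the required $\delta$.
\end{proof}

\subsection{Relation to Normality}
Theorem~\ref{thm:sufficient} allows $L^1$-optimal controls that are not sparse.
In finite dimensions, controllability and the nonsingularity of $A$ exclude them~\cite{NQN}.
We now give the exact condition, without using a costate.

\begin{theorem}
\label{thm:normal}
For an analytic semigroup, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\xi\in\mathcal{R}$, all $L^1$-optimal controls are bang-off-bang.
\item[(ii)] The M\"untz condition holds with a sequence of nonzero eigenvalues.
\end{enumerate}
In this case $\mathcal{U}_0^*(\xi)=\mathcal{U}_1^*(\xi)$, and this set has one element.
\end{theorem}
\begin{proof}
Assume (i).
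Suppose that some $\gamma\in\mathbb{R}^m\setminus\{0\}$ is orthogonal to $\hat k(0)$ for all $k\in\mathcal{N}$.
Normalize it so that $\max_i|\gamma_i|=\gamma_j=1$.
Let $u_j\equiv1/2$ and $u_i=0$ for $i\ne j$.
Every $v\in\mathcal{U}(\Phi u)$ satisfies
\[
 \|v\|_1\ge\sum_i\gamma_i\int_0^Tv_i\,ds=T/2=\|u\|_1,
\]
which contradicts (i).
Hence the vectors $\hat k(0)$ span $\mathbb{R}^m$.
Lemma~\ref{lem:det} then applies with $\Delta(0)\ne0$ and gives (ii).

Assume (ii), and let $u$ be $L^1$-optimal but not bang-off-bang.
Take $i$ and $E$ as in the proof of Lemma~\ref{lem:extreme}.
Every $k\in L^\infty(E)$ that annihilates $\mathcal{W}_i$ has $\int k\,ds=0$, since otherwise a small multiple of $k$ would lower the cost.
By the Hahn--Banach theorem, the constant $1$ lies in the closure of $\mathcal{W}_i$ in $L^1(E)$.
So $e^{-\omega s}$ is the limit in $L^1(E)$ of some $w_l\in\mathcal{P}$, where $\mu_n=\lambda_n-\omega$.

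Split $E$ at $\tau$ as in the proof of Theorem~\ref{thm:sufficient}.
By \eqref{eq:remez}, the $w_l$ converge uniformly on $\tau+S$.
The limit is holomorphic in the interior and equals $e^{-\omega z}$ almost everywhere on $E_2$, hence everywhere.
From $F(D)w_l=0$ we get $F(-\omega)=0$.
This means that some $\lambda_n$ is zero, a contradiction.

Finally, if $u,v\in\mathcal{U}_1^*(\xi)$, then $u$, $v$, and $(u+2v)/3$ are all bang-off-bang, which forces $u=v$.
The last assertion now follows from \eqref{eq:HP}.
\end{proof}

\section{VALUE FUNCTION}
\label{sec:value}
In~\cite{IN15}, the convexity of $V$ is deduced from the identity $V=V_1$.
The converse also holds, for any semigroup.

\begin{lemma}
\label{lem:convex}
If $V$ is convex on $\mathcal{R}$, then $V=V_1$.
\end{lemma}
\begin{proof}
Take $u\in\mathcal{U}_1^*(\xi)$.
The binary expansions of the $|u_i(s)|$ give
\[
 u=\sum_{n=1}^N2^{-n}u^n+2^{-N}v^N,
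\]
where the $u^n$ are bang-off-bang, $v^N$ is admissible, and $\sum_n2^{-n}\|u^n\|_0\le\|u\|_1$.
The weights sum to one.
Convexity gives $V(\xi)\le V_1(\xi)+2^{-N}mT$, and we let $N\to\infty$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $A$ generate an analytic semigroup on a Banach space $X$, let $b_1,\dots,b_m\in X$, and fix $T>0$.
The following are equivalent.
\begin{enumerate}
\item[(a)] The M\"untz condition holds.
\item[(b)] For every $\xi\in\mathcal{R}$, maximum hands-off controls exist and are exactly the bang-off-bang $L^1$-optimal controls.
\item[(c)] $V=V_1$ on $\mathcal{R}$.
\item[(d)] $V$ is convex on $\mathcal{R}$.
\item[(e)] Every $\xi\in\mathcal{R}$ is reached by a bang-bang control.
\end{enumerate}
If $m=1$, they are also equivalent to the existence of two different admissible controls that reach the same state, and otherwise $\sup_{\mathcal{R}}(V-V_1)=T$.
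\end{theorem}
\begin{proof}
Theorem~\ref{thm:sufficient} shows that (a) implies (b) and (e), and (b) clearly implies (c).
By Theorem~\ref{thm:gap}, each of (c) and (e) implies (a).
The convexity of $V_1$ and Lemma~\ref{lem:convex} show that (c) and (d) are equivalent.

Let $m=1$.
By Theorem~\ref{thm:sufficient} and Lemma~\ref{lem:det}, (a) holds exactly when $\mathcal{N}\ne\{0\}$.
If $\mathcal{N}=\{0\}$, the state reached by $u\equiv\theta\in(0,1)$ has $V=T$ and $V_1=\theta T$, and we let $\theta\to0$.
\end{proof}

In particular, each of (b)--(e) holds for all horizons as soon as it holds for one.
The continuity of $V$, also proved in~\cite{IN15}, does not carry over; see Section~\ref{sec:example}.

\section{THE ROLE OF ANALYTICITY}
\label{sec:beyond}
A generator with an orthonormal basis of eigenvectors is analytic exactly when its eigenvalues satisfy $\re\lambda\le C-c|\lambda|$ with $c>0$.
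We show that no sublinear function can replace $c|\lambda|$ in Theorem~\ref{thm:sufficient}.
The use of widely spaced blocks of frequencies is borrowed from the theory of Menshov spectra~\cite{KO}.

\begin{theorem}
\label{thm:sharp}
Let $\chi:[0,\infty)\to[0,\infty)$ satisfy $\chi(r)/r\to0$ as $r\to\infty$.
There is a single-input system on a Hilbert space with the following properties.
The generator has an orthonormal basis of eigenvectors, all eigenvalues satisfy $\re\lambda\le-\chi(|\lambda|)$, and the M\"untz condition holds.
Nevertheless, $\sup_{\mathcal{R}}(V-V_1)=T$ for every $T>0$.
\end{theorem}
\begin{proof}
For $n\ge1$, put $J_n=2^{4^n}$ and $L_n=2n+2^nnJ_n^2$.
Choose an integer $a_n\ge nJ_n$ such that $\chi(r)\le r/L_n$ for $r\ge a_n$, and put $M_n=2^nnJ_na_n$.
Let $\Lambda_n$ consist of the numbers
\[
 -l+\ii jM_n,\quad a_n\le l\le2na_n,\quad 0<|j|<J_n,
\]
with integers $l,j$.
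For $\lambda\in\Lambda_n$ we have $a_n\le|\lambda|\le L_na_n$, so $\chi(|\lambda|)\le a_n\le-\re\lambda$.
Also, $\sum_{\lambda\in\Lambda_n}1/|\lambda|\le4\cdot2^{-n}$.
Let $\Lambda=\bigcup_n\Lambda_n$, and let $X$ be the real space of $x\in\ell^2(\Lambda)$ with $x_{\bar\lambda}=\overline{x_\lambda}$.
Let $A$ be multiplication by $\lambda$, and let $b_1$ have positive coordinates.
The M\"untz condition holds, and $\hat k$ vanishes on $\Lambda$ for all $k\in\mathcal{N}$.

Fix $T$.
We use the Fej\'er kernel and a binomial tail:
\begin{align*}
 K_n(s)&=\sum_{|j|<J_n}\Bigl(1-\frac{|j|}{J_n}\Bigr)e^{\ii jM_ns},\\
 B_n(s)&=\sum_{l=a_n}^{na_n}\binom{na_n}{l}e^{-ls}(1-e^{-s})^{na_n-l}.
\end{align*}
We have $0\le K_n\le J_n$.
For $n\ge2e^T$, Chebyshev's inequality gives $0\le1-B_n\le2/a_n$ on $[0,T]$.
For an integer $0\le\nu\le n$, the function $e^{-\nu s}B_n(1-K_n)$ is a combination of $e^{\lambda s}$, $\lambda\in\Lambda_n$.
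Hence, for fixed $k\in\mathcal{N}$ and $\nu$,
\begin{equation}
 \int_0^Tk\,e^{-\nu s}(1-K_n)\,ds=O(J_n/a_n)\to0.
 \label{eq:sample}
\end{equation}

Let $C_n=\{s\in[0,T]:|\sin(M_ns/2)|\le J_n^{-1/3}\}$.
Then $|C_n|=O(J_n^{-1/3})$, and $K_n\le J_n^{-1/3}$ on $[0,T]\setminus C_n$.
Almost every $s$ lies in only finitely many $C_n$.
Fix $n_0$ and $\theta\in(0,1)$.
Put $u(s)=(-1)^n$ if $n\ge n_0$ is the largest index with $s\in C_n$, and put $u(s)=\theta$ if there is no such index.

Let $v\in\mathcal{U}(\Phi u)$ and $k=v-u$.
For $n\ge n_0$, we have $(-1)^nk\le0$ on $C_n\setminus\bigcup_{l>n}C_l$.
Therefore
\[
 (-1)^n\int_0^Tk\,e^{-\nu s}K_n\,ds\le2TJ_n^{-1/3}+2J_n\sum_{l>n}|C_l|,
\]
and the right-hand side tends to zero because $J_{n+1}=J_n^4$.
Using \eqref{eq:sample} for even and for odd $n$, we get $\int ke^{-\nu s}ds=0$ for all integers $\nu\ge0$.
Thus $k=0$, and $u$ is the only feasible control for $\Phi u$.
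It has $\|u\|_0=T$, while $\|u\|_1\le\theta T+\sum_{n\ge n_0}|C_n|$ can be made arbitrarily small.
\end{proof}

Conversely, undamped systems can have the cancellation property for arithmetic reasons.
Section~\ref{sec:example} gives an instance in which the M\"untz condition fails.

\begin{theorem}
\label{thm:arith}
Let $A$ have an orthonormal basis of eigenvectors, with eigenvalues in $\{\pm\ii\omega_0n:n\in\mathcal{Z}\}$, where $\omega_0>0$ and $\emptyset\ne\mathcal{Z}\subset\mathbb{Z}$.
Suppose that, for every $\varepsilon>0$, there is an $M$ such that $\mathcal{Z}$ meets at most $\varepsilon M$ residue classes modulo $M$.
Then the conclusions of Lemma~\ref{lem:extreme} hold for all $b_1,\dots,b_m$ and all $T>0$.
\end{theorem}
\begin{proof}
We verify the cancellation property.
We may assume that $\omega_0=1$ and that $E\subset[a,a+2\pi)$.
Take $\varepsilon<|E|/(6\pi)$ and a corresponding $M$.
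For $s\in[a,a+2\pi/M)$, let
\[
 J(s)=\{j\in\{0,\dots,M-1\}:s+2\pi j/M\in E\}.
\]
The mean cardinality of $J(s)$ is $M|E|/(2\pi)>3\varepsilon M$.
Hence, on a set $E'$ of positive measure, $J(s)$ equals one fixed set $J$ with more than $3\varepsilon M$ elements.
The conditions
\[
 \sum_{j\in J}\gamma_je^{2\pi\ii jn/M}=0,\quad n\in\mathcal{Z}\cup\{0\},
\]
amount to at most $2\varepsilon M+1\le3\varepsilon M$ real equations, so they have a nonzero real solution.
Let $k$ equal $\gamma_j$ on $E'+2\pi j/M$ for $j\in J$, and zero elsewhere.
Then $k$ is supported in $E$, and $\hat k$ vanishes at $0$ and at every eigenvalue.
\end{proof}

\section{EXAMPLES}
\label{sec:example}
\subsection{A Heated Rod}
Consider the heat equation with a controlled boundary flux,
\[
 y_t=y_{xx},\quad y_x(0,t)=0,\quad y_x(\pi,t)=u(t).
\]
The eigenvalues are $-n^2$, $n\ge0$, and all are excited.
The M\"untz condition holds, but the eigenvalue $0$ cannot be omitted.

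The terminal temperature profile fixes $\int u\,dt$, so $u\equiv1/2$ is $L^1$-optimal for the profile that it produces.
This control is never at rest.
By Theorem~\ref{thm:sufficient}, exactly the same profile is produced by a control $v$ with values in $\{0,1\}$ that rests for half of the time, and $v$ is a maximum hands-off control.

Unlike in the double-integrator example of~\cite{IN15}, $v$ must switch infinitely often.
Indeed, for any $N$ points of $(0,T)$, some combination $w$ of $e^{-n^2s}$, $0\le n\le N$, changes sign at these points and has no other zeros.
If $v$ had $N$ switchings, we could arrange $w\,(v-1/2)>0$ almost everywhere, contrary to $v-1/2\in\mathcal{N}$.

The same argument shows that a bang-bang control with finitely many switchings is the only feasible control for its state.
Such controls are weak$^*$ dense among admissible controls, and on admissible controls $\Phi$ is continuous from the weak$^*$ topology to the norm topology.
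Thus $V=T$ on a dense subset of $\mathcal{R}$.
The value function is convex, but it is discontinuous wherever $V<T$.

\subsection{Diffusion in Higher Dimensions}
Let $A=-(-\Delta)^\gamma$, where $\gamma>0$ and $\Delta$ now denotes the Dirichlet Laplacian on a bounded smooth domain in $\mathbb{R}^d$.
By Weyl's law, the $n$th eigenvalue has modulus of order $n^{2\gamma/d}$.

If $2\gamma>d$, then (b)--(e) of Theorem~\ref{thm:main} hold for all actuators, however closely the eigenvalues cluster.
This covers a rod heated at any interior point, including the points at which it is not null controllable~\cite{Dol}.

If $2\gamma\le d$, the eigenvalues are simple, and each is excited by some actuator, then (b)--(e) fail for every $T$.
This applies to the ordinary heat equation in dimension $d\ge2$.

\subsection{A Hinged Rectangular Plate}
Consider $y_{tt}+\Delta^2y=b\,u(t)$ on a rectangle with sides $a_1,a_2$, with $y=\Delta y=0$ on the boundary.
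Assume that no Fourier sine coefficient of $b$ vanishes.
The frequencies are
\[
 \pi^2(n_1^2/a_1^2+n_2^2/a_2^2),\quad n_1,n_2\ge1.
\]
We claim that $V=V_1$ for all horizons if and only if $a_1^2/a_2^2$ is rational.

In the rational case, the frequencies are proportional to the integers $r_1n_1^2+r_2n_2^2$, with fixed positive integers $r_1,r_2$.
Let $p$ be an odd prime for which $-r_1r_2$ is a quadratic non-residue.
If $p$ divides one of these integers, then so does $p^2$.
Hence they miss at least $p-1$ classes modulo $p^2$.
By Dirichlet's theorem, the sum of $1/p$ over such primes diverges.
The Chinese remainder theorem now gives the hypothesis of Theorem~\ref{thm:arith}.
For the square, the integers include all primes congruent to $1$ modulo $4$, so the M\"untz condition fails.

In the irrational case, the frequencies are distinct, and at least $cr$ of them lie below $r$ for large $r$, with $c>0$.
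By Jensen's formula, a nonzero $\hat k$ has at most $eTr+O(\log r)$ zeros in $|\lambda|\le r$.
For $T<c/e$ we obtain $\mathcal{N}=\{0\}$, and so $V\ne V_1$.

\section{CONCLUSION}
\label{sec:conclusion}
For analytic semigroups with finitely many bounded inputs, one spectral condition decides whether the $L^0$ and $L^1$ problems have the same value at every reachable state.
The same condition is equivalent to the description of maximum hands-off controls as the bang-off-bang $L^1$-optimal controls, to the convexity of the value function, and to the bang-bang principle.
When it holds, only an excited zero eigenvalue can produce $L^1$-optimal controls that are not $L^0$-optimal.
Outside the analytic class the condition is neither sufficient nor necessary, and we have not obtained a characterization there.
The plate example shows that one would have to take the arithmetic of the spectrum into account.

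\section*{APPENDIX}
\section*{PROOF OF PROPOSITION \ref{pro:remez}}
We combine propagation of smallness from measurable sets, as in~\cite{AE}, with a telescoping sum, as in~\cite{Mil,PW,WZ}.
No bound on the cost of observation is available here.
Instead, we treat the frequency scale $2^j$ on a time interval of length proportional to a number $\ell_j$, and we show that $\sum_n1/|\mu_n|<\infty$ makes these lengths summable.

Fix $\psi\in(\varphi,\pi/2)$ and $\alpha\in(1,2]$ with $\alpha\psi<\pi/2$.
Let $\Gamma=\partial\Sigma_\psi$ and $\beta=(\pi/2-\psi)/2$.
Then
\begin{equation}
 \re(t\mu)\le-|t||\mu|\sin\beta,\quad t\in S,\ \mu\in\Gamma.
 \label{eq:angle}
\end{equation}
Define
\[
 H(r)\triangleq\sum_n\log\bigl(1+(r/|\mu_n|)^\alpha\bigr).
\]
This function is nondecreasing, and $H(2r)\le4H(r)$.
Since $\alpha>1$,
\[
 \int_0^\infty\frac{H(r)}{r^2}\,dr
 =\int_0^\infty\frac{\log(1+x^\alpha)}{x^2}\,dx\ \sum_n\frac1{|\mu_n|}<\infty.
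\]
Hence $H(r)=o(r)$ and
\begin{equation}
 \sum_{j\ge0}2^{-j}H(2^j)<\infty.
 \label{eq:Hsum}
\end{equation}

Let $w\in\mathcal{P}$ be nonzero, and put $J=\int_E|w|\,ds$.
For $z\in\mathbb{C}$, the Laplace transform
\[
 f_z(\mu)\triangleq\int_0^\infty e^{-\sigma\mu}w(z+\sigma)\,d\sigma
\]
extends to a rational function that vanishes at infinity.
Its poles are among the $\mu_n$, counted with multiplicity.
Define the finite quantities
\[
 N(z)\triangleq\sup_\Gamma|f_z|,\quad
 M(s)\triangleq N(s)+\sup_{s+S}|w|.
\]
Laplace inversion along $\Gamma$, together with \eqref{eq:angle}, gives
\begin{equation}
 |w(z+t)|\le\frac{N(z)}{\pi|t|\sin\beta},\quad t\in S\setminus\{0\}.
 \label{eq:inversion}
\end{equation}
Since $\partial_zf_z=\mu f_z-w(z)$, for all $z,t\in\mathbb{C}$ we have
\begin{equation}
 f_{z+t}(\mu)=e^{t\mu}f_z(\mu)-\int_0^te^{(t-\sigma)\mu}w(z+\sigma)\,d\sigma.
 \label{eq:shift}
\end{equation}
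For $t\in S$, this yields
\begin{equation}
 N(z+t)\le N(z)+|t|\max_{[z,z+t]}|w|.
 \label{eq:Nshift}
\end{equation}
In particular,
\begin{equation}
 M(s')\le(1+T)M(s),\quad 0\le s\le s'\le T.
 \label{eq:mono}
\end{equation}

{\em Step 1: Removing the poles.}
Put $P(\mu)=\prod_n(1-\mu^2/\mu_n^2)$.
Since $1+x^2\le(1+x^\alpha)^2$ for $x\ge0$, we have $|P(\mu)|\le e^{2H(|\mu|)}$.
Thus $Pf_z$ is entire and of exponential type.
We claim that there is an integer $\kappa\ge2$, depending only on $\varphi,\psi,\alpha$, such that
\begin{align}
 |P(\mu)|&\ge e^{-\kappa H(|\mu|)},&&\mu\in\Gamma,\label{eq:Plow}\\
 |P(\mu)f_z(\mu)|&\le e^{\kappa H(|\mu|)}N(z),&&\mu\in\mathbb{C}.\label{eq:Pup}
\end{align}

For $\mu\in\Gamma$, the argument of $\zeta=\mu^2/\mu_n^2$ lies, up to sign, in $[2(\psi-\varphi),2(\psi+\varphi)]\subset(0,2\pi)$.
Hence $|1-\zeta|\ge\max\{c_0,1-|\zeta|\}\ge(1+|\zeta|)^{-\kappa_0}$ for suitable constants $c_0,\kappa_0>0$.
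This gives \eqref{eq:Plow} for $\kappa\ge2\kappa_0$.

Outside $\Sigma_\psi$, \eqref{eq:Pup} follows from the maximum principle for $f_z$.
In $\overline{\Sigma_\psi}$, use the principal branch to define
\[
 Q(\mu)=\prod_n\bigl(1+(-\mu/|\mu_n|)^\alpha\bigr).
\]
Let $c=\cos(\alpha\psi)>0$.
The inequality $1+cx\ge(1+x)^c$ gives $e^{cH(|\mu|)}\le|Q(\mu)|\le e^{H(|\mu|)}$.
If $\kappa\ge2/c$, then $|Pf_z/Q^\kappa|\le N(z)$ on $\Gamma$, and by (F2) also in $\Sigma_\psi$.
This proves \eqref{eq:Pup}.

{\em Step 2: From $E$ to a disc.}
Put
\[
 \rho=\frac{\eta}{2T},\quad K=\frac{8e}{\rho},\quad L=\frac{K^{11}}{\sin\beta}.
\]
Call $[s-\ell,s+\ell]$ {\em good} if its intersection with $E$ has measure at least $\rho\ell$.
Fix a good interval with $(L+1)\ell\le1$, and write
\[
 \varepsilon=\max_{|z-s|\le\ell}|w(z)|,\quad M'=M(s-L\ell).
\]
The disc $|z-s|\le K^{11}\ell$ is contained in $s-L\ell+S$.
So, for $n\ge1$, the Taylor polynomial of $w$ of degree $n$ at $s$ differs from $w$ by at most $K^{-11n}M'$ on $|z-s|\le\ell$.

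The compact subset of $[s-\ell,s+\ell]$ on which $|w|\le2J/(\rho\ell)$ has measure at least $\rho\ell/2$.
It therefore contains $n+1$ points with consecutive distances at least $\rho\ell/(2n)$.
On $|z-s|\le\ell$, the moduli of the Lagrange basis polynomials for these points sum to at most
\[
 \sum_{l=0}^n\frac{(4n/\rho)^n}{l!\,(n-l)!}=\frac{(8n/\rho)^n}{n!}\le K^n.
\]
Interpolating the Taylor polynomial at these points gives
\begin{equation}
 \varepsilon\le\frac{2K^n}{\rho\ell}J+2K^{-10n}M'.
 \label{eq:disc}
\end{equation}

{\em Step 3: From the disc to the sector.}
Given $\mu\ne0$, choose $t$ with $|t|=\ell$ and $t\mu=\ell|\mu|$.
Away from the poles, \eqref{eq:shift} gives
\[
 |f_s(\mu)|\le\varepsilon+e^{-\ell|\mu|}|f_{s+t}(\mu)|.
\]
Also, $N(s+t)\le M'$ by \eqref{eq:Nshift} with $z=s-L\ell$.

Let $r>0$.
For $\mu\in\Gamma$ with $|\mu|\ge r$, we obtain $|f_s(\mu)|\le\varepsilon+e^{-\ell r}M'$.
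On the whole circle $|\mu|=r$, \eqref{eq:Pup} gives
\[
 |Pf_s|\le e^{\kappa H(r)}(\varepsilon+e^{-\ell r}M').
\]
The same bound holds for $|\mu|\le r$, because $Pf_s$ is entire.
With \eqref{eq:Plow}, we conclude that
\[
 N(s)\le e^{2\kappa H(r)}(\varepsilon+e^{-\ell r}M').
\]
By \eqref{eq:inversion} and \eqref{eq:Nshift},
\[
 M(s+\ell)\le N(s)+\varepsilon+\frac{N(s)}{\pi\ell\sin\beta}.
\]
Combining these estimates with \eqref{eq:disc}, we find a constant $C_1$, depending only on $\rho$ and $\beta$, such that
\begin{multline}
 M(s+\ell)\le C_1\ell^{-2}e^{2\kappa H(r)}\\
 \times\bigl\{K^nJ+(K^{-10n}+e^{-\ell r})M(s-L\ell)\bigr\}.
 \label{eq:onestep}
\end{multline}

{\em Step 4: Choice of the intervals.}
Define $a_j$ and $\ell_j$ by
\[
 \log a_j=2\kappa H(2^j)+2^{j/2},\quad
 \ell_j=10\cdot2^{-j}\log a_j.
\]
Then $a_{j+1}\le a_j^4$ and $\ell_j^{-2}\le2^j$.
Moreover, $\sum_j\ell_j<\infty$ by \eqref{eq:Hsum}.
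Choose $j_0$, independently of $w$, $E$, and $\tau$, so that
\begin{gather}
 (L+1)\sum_{j\ge j_0}\ell_j<\min\{1,\eta/4\},\label{eq:budget}\\
 (1+T)C_1K\,2^j\exp(-2^{j/2})\le1,\quad j\ge j_0.\label{eq:absorb}
\end{gather}

Set $t_{j_0}=\tau$.
Given $t_j$, move to the left from $t_j$ through adjacent intervals of length $2\ell_j$ until the first good one is met.
Let $s_j$ be its midpoint, and set $t_{j+1}=s_j-L\ell_j$.

To see that this construction never leaves $(0,\tau]$, consider
\[
 g(t)=|E\cap[0,t]|-\rho t.
\]
We have $g(\tau)\ge\eta/2$.
Crossing an interval that is not good does not decrease $g$.
The move from $s_j+\ell_j$ to $t_{j+1}$ decreases $g$ by at most $(L+1)\ell_j$.
By \eqref{eq:budget} and induction, every point $t$ reached satisfies $t\ge g(t)>\eta/4$, and the next move is shorter than $\eta/4$.
So a good interval is found at every stage, and all $t_j$ are positive.

{\em Step 5: Summation.}
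Apply \eqref{eq:onestep} with $s=s_j$, $\ell=\ell_j$, $r=2^j$, and the least $n$ such that $K^n\ge a_j$.
Then $K^n\le Ka_j$ and $e^{-\ell r}=a_j^{-10}$.
By \eqref{eq:mono} and \eqref{eq:absorb},
\[
 M(t_j)\le a_j^2J+a_j^{-9}M(t_{j+1}).
\]
Since $a_{j+1}\le a_j^4$, it follows that
\[
 a_j^{-3}M(t_j)\le a_j^{-1}J+a_{j+1}^{-3}M(t_{j+1}).
\]
The numbers $M(t_j)$ are bounded by $(1+T)M(0)$, and $a_j\ge\exp(2^{j/2})$.
Summing over $j\ge j_0$, we arrive at
\[
 \sup_{\tau+S}|w|\le M(\tau)\le\Bigl(a_{j_0}^3\sum_{j\ge j_0}a_j^{-1}\Bigr)J,
\]
which is \eqref{eq:remez}.

\end{document}
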